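\documentclass[a4paper,12pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true, linkcolor=blue, citecolor=blue, urlcolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\radv}{r_{\mathrm{adv}}}
\newcommand{\fw}{\widetilde w}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{On the Gaussian Width in Mean Shift Detection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A standard Gaussian vector is shifted in a direction taken from a subset $T$ of the sphere. The direction is either fixed in advance, with critical radius $r$, or chosen by an adversary who has seen the noise. For the whole sphere, seeing the noise raises the critical radius to order $r^2$.

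We show that a gap of this size requires obtuse angles. If all inner products in $T$ are nonnegative, then both radii agree with the focused Gaussian width of $T$ up to a factor $O(\log r)$, whatever the dimension. For rank-one matrix spikes the largest possible gap has exact order $\sqrt{\log r}$, and for tensor spikes of any fixed higher order it is bounded.
\end{abstract}

\maketitle

\section{Introduction}

The simplest way to look for a structured signal in Gaussian noise is to correlate the data with a list of templates and take the maximum. The performance of such a test is governed by a Gaussian width, and it is unaffected if the signal depends on the noise. But the test can be far from optimal. A shift in an unknown direction of $\R^n$ is detectable at length $n^{1/4}$, while the width of the sphere is $n^{1/2}$.

On the sphere, the correlation of two random directions is as often negative as positive. Many signal classes have no such cancellation: indicators of sets, positive semidefinite matrices, tensor powers of even order. This note asks whether cancellation is the cause of the gap: {\em if no two possible shifts form an obtuse angle, can any test do much better than a Gaussian width predicts, and does it help to see the noise before choosing the shift?}

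\subsection{Fixed shift detection problem}
Throughout, $T\subset S^{n-1}$ is nonempty and compact, $P(T)$ is the set of probability measures on $T$, and $\gamma_n$ is the standard Gaussian measure. Following Abdalla, Paouris and Vershynin \cite{APV}, the {\em critical radius} $r(T)$ is the infimum of those $r$ for which some Borel set $A$ satisfies
\[
\gamma_n(A)\ge0.9,\qquad \sup_{t\in T}\gamma_n(A-rt)\le0.1.
\]
A single direction already forces $r(T)\ge2$.

Write $\|\cdot\|_p$ for the $L^p$ norm and $\|\xi\|_{\psi_1}=\sup_{p\ge1}\|\xi\|_p/p$. This differs from the normalization in \cite{APV} by a bounded factor. For independent $t,t'\sim\mu$ put
\[
\kappa_\mu=\|\ip t{t'}\|_{\psi_1},\qquad \kappa(T)=\inf_{\mu\in P(T)}\kappa_\mu .
\]
It is known that, for every $T$,
\begin{equation}\label{eq:rkappa}
r(T)\asymp\kappa(T)^{-1/2}.
\end{equation}
The lower bound is \cite[Proposition 2.1]{APV}. The upper bound is due to Zheng and Wang \cite[Corollary 3]{ZW}, and we need it only in our examples.

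\subsection{Adversarial detection problem}
Mendelson, Paouris and Vershynin \cite{MPV} let the direction depend on the noise. The {\em adversarial radius} $\radv(T)$ is the supremum of those $r$ for which no Borel set $A$ satisfies
\[
\gamma_n(A)\ge0.9,\qquad \gamma_n(A-rT)\le0.1.
\]
Let $w(S)=\E\sup_{s\in S}\ip gs$ with $g\sim\gamma_n$. The {\em focused width} of $T$ is
\[
\fw(T)=\inf\big\{w(S):\ S=-S,\ \text{and every $t\in T$ has $\ip ts\ge1$ for some $s\in S$}\big\}.
\]
The test which thresholds $\sup_{s\in S}\ip Xs$ gives the second inequality in
\begin{equation}\label{eq:chain}
r(T)\le\radv(T)\le20\,\fw(T);
\end{equation}
see \cite[Theorem 5.3]{MPV}, applied to $T\cup(-T)$. The first is immediate from the definitions.

\subsection{Main results}
We study how far \eqref{eq:chain} can be reversed. Call $T$ {\em acute} if $\ip t{t'}\ge0$ for all $t,t'\in T$. For a set $T_0$ of unit vectors, let $T_0^{\otimes m}=\{t^{\otimes m}:t\in T_0\}$.

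\begin{theorem}\label{thm:main}
Let $r=r(T)$. Then
\[
r\le\radv(T)\lesssim\fw(T)\lesssim
\begin{cases}
r^2&\text{for every $T$},\\
r\log r&\text{if $T$ is acute},\\
r\sqrt{\log r}&\text{if $T\subset\R_+^n$ or $T=T_0^{\otimes2}$},\\
C^m r&\text{if $T=T_0^{\otimes m}$ with $m\ge3$}.
\end{cases}
\]
All constants are absolute. For sets with arbitrarily large $r$, the first bound is attained by $\radv$. The third is attained by $\radv$ for sets of the form $T_0^{\otimes2}$, and by $\fw$ for subsets of $\R^n_+$.
\end{theorem}

In \cite[Proposition 2.4]{APV} it is shown that $\kappa(T)\gtrsim1/(1+w(T)^2)$, that the sphere is far from equality, and the problem of describing $\kappa(T)$ geometrically is raised. By \eqref{eq:rkappa}, Theorem~\ref{thm:main} gives such a description for all acute sets:
\[
\fw(T)^{-2}\lesssim\kappa(T)\lesssim\fw(T)^{-2}\log^2(e+\fw(T)).
\]
For tensor powers of a fixed order $m\ge3$ it gives one with no logarithm.

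The acute case follows from a statement about arbitrary priors. With $\xi_-=\max(-\xi,0)$, define
\[
\kappa^-_\mu=\|\ip t{t'}_-\|_{\psi_1},\qquad
\omega_\mu=\sup_{v\in S^{n-1}}\ \sup_{p\ge1}\frac{\|\ip tv\|_p^2}{p}.
\]
Thus $\omega_\mu$ is the squared subgaussian norm of $\mu$. It measures how much mass $\mu$ puts on spherical caps.

\begin{theorem}\label{thm:onesided}
For every probability measure $\mu$ on $S^{n-1}$,
\[
\omega_\mu+\kappa_\mu^-\ \lesssim\ \kappa_\mu\ \lesssim\ (\omega_\mu+\kappa_\mu^-)\log^2(e/\kappa_\mu).
\]
\end{theorem}

So if the upper tail of $\ip t{t'}$ is much heavier than its lower tail, then $\mu$ has a cluster that accounts for it.

Section~\ref{sec:general} reduces Theorem~\ref{thm:main} to inequalities between $\kappa_\mu$ and $\omega_\mu$, and treats general sets. Section~\ref{sec:acute} proves Theorem~\ref{thm:onesided} and treats acute and nonnegative sets. Section~\ref{sec:tensor} treats matrices and tensors. For general acute sets we do not determine the optimal power of $\log r$, which lies between $1/2$ and $1$.

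\subsection{Related literature}
The adversarial radius was compared with a Gaussian width in \cite{MPV} for sets that are closed under sign changes and other symmetries. Such sets are not acute, and their two radii can be polynomially apart. Maxima of linear statistics have been compared with optimal tests for many classes of sets \cite{ABDL}, and for matrix and tensor spikes with spherical, Rademacher and sparse priors \cite{BMVVX,PWB}. Those lower bounds come from estimating the overlap of a specific prior. I am not aware of an earlier comparison valid for all acute sets, or for all sets of spikes.

Several ingredients are borrowed. Proposition~\ref{prop:dual} is a form of a theorem of Dadush, Garg, Lovett and Nikolov \cite{DGLN}. Lemma~\ref{lem:levelone} combines Talagrand's comparison theorem with a bound for Gaussian matrices. A transfer of this kind was used by Diakonikolas, Hopkins, Pensia and Tiegel \cite{DHPT} to certify subgaussian moments, and level-one inequalities for matrix-valued functions on the cube appear in \cite{BRW}. The argument for $\R^n_+$ joins Talagrand's level-one inequality \cite{Tal96} to dependent random choice, as in the sifting step of Kelley and Meka \cite{KM}. Lemma~\ref{lem:decomp} is in the spirit of the decompositions of Austin \cite{Austin} and Eldan \cite{Eldan}. The adversary of Section~\ref{sec:adversary} uses steps in $\{0,\pm1\}$ that preserve the Gaussian law, an idea from Liu, Sah and Sawhney \cite{LSS}.

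\section{General Bounds on the Adversarial Radius}\label{sec:general}

In this section we express the focused width through priors, so that it can be compared with $\kappa(T)$.

We write $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor, and $\|\cdot\|_{\rm op}$ for the operator norm. The letters $C,c$ denote positive absolute constants, $D(\cdot\|\cdot)$ is relative entropy, and primes denote independent copies. For any bounded random vector $x$ we define $\kappa(x)$, $\kappa^-(x)$ and $\omega(x)$ by the formulas above. Put $\omega(T)=\inf_{\mu\in P(T)}\omega_\mu$.

For every integer $p\ge1$,
\begin{equation}\label{eq:tensor}
\E\ip x{x'}^p=|\E x^{\otimes p}|^2 .
\end{equation}
For even $p$ and unit $v$, this gives $\|\ip xv\|_p^2\le\|\ip x{x'}\|_p$. In the other direction, conditioning on $t'$ gives $\|\ip t{t'}\|_p\le\sqrt{p\,\omega_\mu}$. Hence, on the sphere,
\begin{equation}\label{eq:easy}
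\omega_\mu/2\le\kappa_\mu\le\sqrt{\omega_\mu}\le1.
\end{equation}

We use Talagrand's comparison theorem in the following form. It is the majorizing measure theorem \cite{TalBook} combined with the moment version of generic chaining \cite[Theorem 3.2]{Dirksen}. If $\omega(x)\le1$ and $S=-S$ is bounded, then for $q\ge1$,
\begin{equation}\label{eq:comparison}
\Big\|\sup_{s\in S}\ip xs\Big\|_q\le C\Big(w(S)+\sqrt q\,\sup_{s\in S}|s|\Big).
\end{equation}

\begin{proposition}[cf.\ \cite{DGLN}]\label{prop:dual}
For every $T$ we have $\fw(T)\asymp\omega(T)^{-1/2}$.
\end{proposition}

\begin{proof}
Let $S$ be admissible in the definition of $\fw(T)$, with $w(S)<\infty$. Symmetry gives $\sup_S|s|\lesssim w(S)$. So for any $\mu\in P(T)$, \eqref{eq:comparison} yields $1\le\E\sup_{s\in S}\ip ts\lesssim\sqrt{\omega_\mu}\,w(S)$.

Conversely, let $R=C_0\,\omega(T)^{-1/2}$ and $h_z(x)=e^{-|z|^2/2}\cosh\ip zx$. If $\E_\mu h_z(Rt)\le2$ for all $z$, then $R^2\omega_\mu\le C$. For large $C_0$, no $\mu\in P(T)$ has this property. By Hahn--Banach separation in the space of continuous functions on $T$, some finite convex combination $h$ of the $h_z$ satisfies $h(Rt)>2$ for all $t\in T$.

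The set $K=\{h\le2\}$ is closed, convex, symmetric and disjoint from $RT$. Therefore $S=RK^\circ$ is admissible, where $K^\circ$ is the polar. Since $\E h(g)=1$, we have $\gamma_n(K)\ge1/2$. The seminorm $\sup_{y\in K^\circ}\ip gy$ thus has a median at most $1$, and so its mean is at most $C$. Hence $w(S)\le CR$.
\end{proof}

\begin{corollary}\label{cor:transfer}
Let $r=r(T)$. Then $\fw(T)\lesssim r^2$. If $\alpha\in[0,2]$ and
\[
\kappa_\mu\le A\,\omega_\mu\log^\alpha(e/\kappa_\mu)\qquad\text{for all }\mu\in P(T),
\]
then $\fw(T)\lesssim\sqrt A\;r\log^{\alpha/2}r$.
\end{corollary}

\begin{proof}
By \eqref{eq:rkappa}, every $\mu\in P(T)$ has $\kappa_\mu\ge c/r^2$. Then \eqref{eq:easy} gives $\omega_\mu\gtrsim r^{-4}$. Under the additional hypothesis we get $A\omega_\mu\gtrsim r^{-2}\log^{-\alpha}r$, because $u/\log^\alpha(e/u)$ increases on $(0,1]$. Apply Proposition~\ref{prop:dual}.
\end{proof}

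\subsection{The case of the sphere}
The quadratic bound is attained by $S^{n-1}$, whose critical radius is of order $n^{1/4}$ \cite{APV}. Whenever $|X|\ge\sqrt n/2$, the adversary can move $X$ to a uniformly random point of the same norm at distance $\sqrt n$ from $X$. This preserves the Gaussian law, and it is possible with probability tending to one. Thus $\radv(S^{n-1})\ge\sqrt n$ for large $n$.

\section{Adversarial Radius: Acute Sets}\label{sec:acute}

In this section we prove Theorem~\ref{thm:onesided}. The plan is to bound each odd moment of $\xi=\ip x{x'}$ by the preceding even one. We view $\xi^j$ as a kernel and split it according to the size of its eigenvalues. Each spectral block is controlled by the subgaussian norm. The interaction between different blocks is what makes the sphere easy to detect, and we control it by the negative part of $\xi$.

We will twice use the following case of H\"older's inequality. If $q\ge1$, $0\le V\le e^q$ and $\E V\le1$, then
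\begin{equation}\label{eq:holder}
\E|\xi|V\le e\|\xi\|_q .
\end{equation}

\subsection{A level-one inequality for matrices}

\begin{lemma}\label{lem:levelone}
Let $(x,y)$ be a bounded random element of $\R^N\times\R^d$, and let $q\ge\log(ed)$. Suppose that $\omega(x)\le1$, $\E yy^{\mathsf T}\preceq I$ and $|y|^2\le e^q$. Then
\[
\E\,\ip x{x'}\ip y{y'}^2\le Cqd .
\]
\end{lemma}

\begin{proof}
Let $A_\alpha=\E\,x_\alpha yy^{\mathsf T}$ and $\Sigma=\sum_\alpha A_\alpha^2$. The left side equals $\tr\Sigma$. Write it as $sd$, and assume $s>0$. Define
\[
H=\frac{\Sigma+sI}{\sqrt s},\qquad B_\alpha=H^{-1/2}A_\alpha H^{-1/2},\qquad B(z)=\sum_\alpha z_\alpha B_\alpha .
\]
Then $\tr H=2d\sqrt s$. Since $H^{-1}\preceq s^{-1/2}I$,
\[
\sum_\alpha B_\alpha^2\preceq s^{-1/2}H^{-1/2}\Sigma H^{-1/2}\preceq I .
\]
The bound for Gaussian matrix series \cite[Theorem 4.1.1]{Tropp} now gives $\E\|B(g)\|_{\rm op}\le\sqrt{2\log(2d)}$. This expectation is the width of the symmetric set
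\[
\{(\ip u{B_\alpha v})_\alpha:\ |u|=|v|=1\},
\]
which lies in the unit ball. By \eqref{eq:comparison}, the $L^q$ norm of $\|B(x)\|_{\rm op}$ is at most $C\sqrt q$.

The variable $V=\ip y{Hy}/\tr H$ satisfies the assumptions of \eqref{eq:holder}. Therefore
\[
sd=\E\sum_\alpha x_\alpha\ip y{A_\alpha y}\le\E\,\|B(x)\|_{\rm op}\ip y{Hy}\le C\sqrt q\cdot d\sqrt s,
\]
which gives $s\le Cq$.
\end{proof}

\subsection{Moments of the correlation}

\begin{proposition}\label{prop:moments}
Let $N\ge3$, and let $x$ be a random vector in $\R^N$ with $|x|^2\le N$, $\omega(x)\le1$ and $\kappa^-(x)\le1$. Then $\kappa(x)\le C\log^2N$.
\end{proposition}

\begin{proof}
Let $\xi=\ip x{x'}$. Fix an integer $j\ge1$ and put $y=x^{\otimes j}$, a vector in dimension $N^j$ with $|y|^2\le N^j$. For $i\in\mathbb Z$, let $P_i$ be the spectral projection of $\E yy^{\mathsf T}$ for the interval $(2^{i-1},2^i]$, and let $d_i$ be its rank. We consider only indices with $d_i>0$. Set
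\[
y_i=P_iy,\qquad \eta_i=\ip{y_i}{y_i'},\qquad F_i=4^id_i .
\]
Then $\xi^j=\sum_i\eta_i$ almost surely, and
\[
\E\eta_i^2\le F_i,\qquad \sum_iF_i\le4\,|\E yy^{\mathsf T}|^2=4\,\E\xi^{2j}.
\]
We have $\E\xi^{2j+1}=\sum_{i,l}a_{il}$, where
\[
a_{il}=\E\,\xi\eta_i\eta_l=\sum_{\alpha=1}^N|\E\,x_\alpha y_iy_l^{\mathsf T}|^2 .
\]

\textbf{Distant blocks.} By Cauchy--Schwarz, the matrix $\E\,x_\alpha y_iy_l^{\mathsf T}$ has operator norm at most $\sqrt N\,2^{(i+l)/2}$. Its rank is at most $d_i$. Hence $a_{il}\le N^22^{l-i}F_i$. With $L=\lceil2\log_2N\rceil$, the symmetry $a_{il}=a_{li}$ gives
\[
\sum_{|i-l|>L}a_{il}\le2\sum_iF_i .
\]

\textbf{Nearby blocks.} Let
\[
b_i=\E|\xi|\eta_i^2=a_{ii}+2\,\E\,\xi_-\eta_i^2 .
\]
Since $a_{il}\le(b_i+b_l)/2$, the pairs with $|i-l|\le L$ contribute at most $(2L+1)\sum_ib_i$.

We always have $b_i\le NF_i$. So the indices with $2^i<N^{-j}$ contribute at most $N\cdot N^{-2j}\cdot N^j\le1$ to $\sum_ib_i$.

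For the other indices take $q=4j\log N$. The vector $2^{-i/2}y_i$ has squared norm at most $N^{2j}$, and Lemma~\ref{lem:levelone} applied to it gives $a_{ii}\le CqF_i$. Also $\eta_i^2/F_i\le N^{4j}=e^q$, so \eqref{eq:holder} gives $\E\,\xi_-\eta_i^2\le eqF_i$. Thus $b_i\le CqF_i$.

\medskip
Together these estimates show that
\[
\E\xi^{2j+1}\le Cj\log^2N\,\big(1+\E\xi^{2j}\big).
\]
Let $u=\|\xi\|_{2j}$. Then
\[
u^{2j+1}\le\E\xi^{2j+1}+2\,\E\xi_-^{2j+1}\le Cj\log^2N\,(1+u^{2j})+2(2j+1)^{2j+1}.
\]
Either $u\le2j+1$, or dividing by $u^{2j}$ gives $u\le Cj\log^2N$. As $j$ was arbitrary, the proposition follows.
\end{proof}

A random projection removes the dependence on the dimension.

\begin{proof}[Proof of Theorem~\ref{thm:onesided}]
The lower bound follows from \eqref{eq:easy}. For the upper bound, let $N=\lceil3/\omega_\mu^2\rceil$, and let $G$ be an $N\times n$ matrix with independent $\mathcal N(0,1/N)$ entries. Put
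\[
\tilde t=Gt\,\mathbf 1_{\{|Gt|\le2\}},\qquad \delta=\ip{\tilde t}{\tilde t'}-\ip t{t'}.
\]
We have $|\delta|\le5$. For fixed $t,t'$, Bernstein's inequality gives $\PP_G(|\delta|>u)\le Ce^{-cNu^2}$ for $0<u\le5$. After decreasing $c$, it follows that $\E_Ge^{cN\delta^2}\le2$. By Fubini's theorem we can fix $G$ so that
\[
\|\delta\|_{L^p(\mu\otimes\mu)}\le\varepsilon\sqrt p\quad\text{for all }p\ge1,\qquad \varepsilon=C_1/\sqrt N,
\]
with an absolute constant $C_1\ge4$.

Clearly $\kappa_\mu\le\kappa(\tilde t)+\varepsilon$ and $\kappa^-(\tilde t)\le\kappa_\mu^-+\varepsilon$. For any bounded random vector $x$, duality gives
\[
\sup_{|v|=1}\|\ip xv\|_p^2=\sup_\phi|\E\phi x|^2=\sup_\phi\E\,\phi\phi'\ip x{x'},
\]
where $\phi$ runs over the unit ball of $L^{p/(p-1)}$. Replacing $t$ by $\tilde t$ changes the last expression by at most $\|\delta\|_p$. So $\omega(\tilde t)\le\omega_\mu+\varepsilon$.

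Let $a=\omega_\mu+\kappa_\mu^-+\varepsilon$. Proposition~\ref{prop:moments} applies to $\tilde t/\sqrt a$, whose squared norm is at most $4/\varepsilon\le N$. Hence $\kappa_\mu\le Ca\log^2N$. Finally, $\varepsilon\lesssim\omega_\mu$, and $\log N\lesssim\log(e/\kappa_\mu)$ by \eqref{eq:easy}.
\end{proof}

If $T$ is acute, then $\kappa_\mu^-=0$ for all $\mu\in P(T)$. Corollary~\ref{cor:transfer} then gives the second line of Theorem~\ref{thm:main}.

\subsection{Application to nonnegative vectors}
In the orthant the tensor $t^{\otimes p}$ has nonnegative entries. We can use them as densities and avoid the spectral decomposition.

\begin{proposition}\label{prop:orthant}
If $\mu$ is supported on $S^{n-1}\cap\R^n_+$, then $\kappa_\mu\lesssim\omega_\mu\log(e/\kappa_\mu)$.
\end{proposition}

\begin{proof}
Let $\phi\ge0$ be bounded with $\E\phi=1$, and let $q=2+\log\E\phi^2$. Then $\|\phi\|_{q/(q-1)}\le(\E\phi^2)^{1/q}\le e$, so
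\[
|\E\phi t|^2\le e^2\omega_\mu(2+\log\E\phi^2).
\]
For $I\in[n]^p$ write $t_I=t_{I_1}\cdots t_{I_p}$. By \eqref{eq:tensor}, the moments $m_p=\E\ip t{t'}^p$ equal $\sum_I(\E t_I)^2$. Also $\sum_I\E t_I^2=1$. Take $\phi=t_I/\E t_I$ for each $I$ with $\E t_I>0$, and apply Jensen's inequality:
\begin{align*}
m_{p+1}=\sum_I|\E\,t_It|^2
&\le e^2\omega_\mu\sum_I(\E t_I)^2\Big(2+\log\frac{\E t_I^2}{(\E t_I)^2}\Big)\\
&\le e^2\omega_\mu\,m_p\Big(2+\log\frac1{m_p}\Big).
\end{align*}
Let $u=m_p^{1/p}$. Since $\ip t{t'}\ge0$, we have $m_{p+1}\ge um_p$, and so $u\lesssim p\,\omega_\mu\log(e/u)$. It remains to choose an integer $p$ with $u\ge p\kappa_\mu/3$.
\end{proof}

By Corollary~\ref{cor:transfer}, this proves the bound for $\R^n_+$ in Theorem~\ref{thm:main}. A tree with rapidly growing degrees shows that it is sharp.

\begin{proposition}\label{prop:tree}
There are sets $T\subset\R^n_+$ with arbitrarily large $r(T)$ such that $\fw(T)\gtrsim r(T)\sqrt{\log r(T)}$.
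\end{proposition}

\begin{proof}
Put $b_j=2^{2^{j+2}}$ and $s_j=b_j/64$. Consider a rooted tree of depth $h$ in which every vertex at level $j-1$ has $s_j$ groups of $b_j$ children. Mark one child in each group, uniformly and independently. Call a vertex active if all non-root vertices on its path from the root, including itself, are marked.

The set $S$ of active leaves has size $K=s_1\cdots s_h$, and $\log K\asymp2^h$. Let $t=\mathbf 1_S/\sqrt K$, let $\mu$ be its law and $T$ its support.

\textbf{The critical radius.} The tree automorphisms that respect the groups act transitively on $T$. By \eqref{eq:tensor} and convexity, $\mu$ therefore minimizes every integer moment of $\ip t{t'}$ over $P(T)$.

The vertices active in two independent samples form a branching process with offspring laws $\operatorname{Binom}(s_j,1/b_j)$. Each vertex has two or more offspring with probability at least $c$. So $|S\cap S'|\ge2^h$ with probability at least $c^{2^h}$. The moment of order $2^h$ gives $\kappa(T)\gtrsim1/K$, and $r(T)\lesssim\sqrt K$ by \eqref{eq:rkappa}.

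\textbf{The focused width.} A probability vector $q$ on $b$ points, with relative entropy $D(q)$ from the uniform law, satisfies
\begin{equation}\label{eq:collision}
|q|^2\le\frac{e^2}b+\frac{2D(q)}{\log b}.
\end{equation}
Indeed, the entries with $bq_i\le e^2$ contribute at most $e^2/b$. For the others,
\[
q_i^2\log b\le q_i\log(bq_i)\le2\big(q_i\log(bq_i)-q_i+1/b\big).
\]
The last bracket is nonnegative for every $i$, and its sum over $i$ is $D(q)$.

Let $\nu$ be any law of the marks, with relative entropy $\Delta$ from the original law. Let $p_a$ be the $\nu$-probability that the vertex $a$ is active, and let $M_j$ be the sum of $p_a^2$ over level $j$. For a group $G$ of children of $a$, let $q_G$ be the law of its mark given that $a$ is active.

Condition on the marks at the levels before $j$. The chain rule, superadditivity and convexity of relative entropy give $\sum_a p_a\sum_GD(q_G)\le\Delta$, where $a$ runs over level $j-1$. By \eqref{eq:collision},
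\[
M_j=\sum_ap_a^2\sum_G|q_G|^2\le\frac{M_{j-1}}8+2^{-j}\Delta .
\]
As $M_0=1$, we obtain $K|\E_\nu t|^2=M_h\le2^{1-h}(1+\Delta)$.

Now take for $\nu$ the original law conditioned on $\ip tv\ge u$, where $v$ is a unit vector and $u>0$. This yields $\mu\{\ip tv\ge u\}\le\exp(1-2^{h-1}Ku^2)$. Hence $\omega_\mu\lesssim1/(K\log K)$, and $\fw(T)\gtrsim\sqrt{K\log K}$ by Proposition~\ref{prop:dual}. Corollary~\ref{cor:transfer} shows that $r(T)\to\infty$ as $h\to\infty$.
\end{proof}

\section{Adversarial Radius: Spiked Matrices and Tensors}\label{sec:tensor}

In this section we consider the shifts $t^{\otimes m}$ with $t\in T_0$ and $m\ge2$. The noise is an array of independent standard Gaussians. If $t^{\otimes m}$ is subgaussian, then the marginals of $t$ have much lighter tails than a Gaussian. We use this to reveal $t$ in stages, each of which adds a small subgaussian increment.

\subsection{Decomposing a prior}
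We work with random vectors $x$ that satisfy
\begin{equation}\label{eq:light}
\|\ip xv\|_q\le q^{1/(2m)}\qquad\text{for all unit $v$ and all $q\ge1$}.
\end{equation}
By Jensen's inequality, \eqref{eq:light} passes to conditional expectations of $x$.

\begin{lemma}\label{lem:decomp}
Let $x$ be finitely supported and satisfy \eqref{eq:light}. Let $k\ge1$ and $\sigma=k^{1/m-1}$. There is a finite-valued random variable $U$, coupled with $x$, such that $\bar x=\E[x\mid U]$ satisfies
\begin{enumerate}
\item[(i)] $\E[e^{\ip z{x-\bar x}}\mid U]\le e^{\sigma|z|^2/4}$ for every $z$;
\item[(ii)] $\PP\big(|\bar x|^2\ge\sigma(36k+u)\big)\le e^{-u}$ for every $u\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\mu$ be the law of $x$. For a law $\nu$ on its support, let $b(\nu)$ be the mean of $\nu$ and put
\[
\Phi(\nu)=|b(\nu)|^2-\sigma D(\nu\|\mu).
\]
Among all finite mixtures $\mu=\sum_i\pi_i\nu_i$ with $\pi_i>0$, choose one that maximizes $\sum_i\pi_i\Phi(\nu_i)$. It exists by compactness and Carath\'eodory's theorem. Let $U$ be the label of the component.

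(i) For $\nu\ll\nu_i$ and small $\varepsilon>0$, split $\nu_i$ into $\nu$, with weight $\varepsilon$, and a remainder. The objective changes by
\[
\pi_i\varepsilon\big(|b(\nu)-b(\nu_i)|^2-\sigma D(\nu\|\nu_i)\big)+O(\varepsilon^2).
\]
So $|b(\nu)-b(\nu_i)|^2\le\sigma D(\nu\|\nu_i)$. The Gibbs variational principle turns this into (i).

(ii) Expanding the exponential, \eqref{eq:light} gives $\E\exp(\ip xv^{2m}/(4me))\le2$ for unit $v$. Write $\Delta=D(\nu\|\mu)$. The Gibbs principle yields $|b(\nu)|^{2m}\le4me(1+\Delta)$. Since $(4me)^{1/m}\le5$ and $y^{1/m}\le1+\sqrt y$,
\[
2|b(\nu)|^2\le10\,\sigma k\Big(\frac{1+\Delta}k\Big)^{1/m}\le10\,\sigma\big(k+\sqrt{k(1+\Delta)}\big)\le\sigma(36k+\Delta).
\]
Thus $\Phi(\nu)\le36\sigma k-|b(\nu)|^2$ for every $\nu$.

Let $B$ be the event in (ii), and assume $\PP(B)>0$. Let $\mu_B$ be the law of $x$ given $B$, so that $D(\mu_B\|\mu)\le\log(1/\PP(B))$. Merging the components that make up $B$ cannot increase the objective. Therefore
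\[
-\sigma u\ge\E[\Phi(\nu_U)\mid B]\ge\Phi(\mu_B)\ge-\sigma\log(1/\PP(B)).\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:light}
Suppose that $x$ satisfies \eqref{eq:light} and $|x|^{2m}\le R$, where $R\ge1$. Then for all $p\ge1$,
\[
\|\ip x{x'}\|_p\lesssim
\begin{cases}
\sqrt{p\log(eR)},&m=2,\\
p^{1/m},&m\ge3.
\end{cases}
\]
\end{proposition}

\begin{proof}
By taking conditional expectations over fine partitions, we may assume that $x$ is finitely supported. Let $k_j=2^jp$ and $\sigma_j=k_j^{1/m-1}$. Let $J\ge0$ be the least integer with $k_J\ge R$.

Put $U_J=x_J=x$. For $j=J-1,\dots,0$, apply Lemma~\ref{lem:decomp} to $x_{j+1}$ with $k=k_j$. Draw the resulting label $U_j$ from its conditional law given $x_{j+1}$, with fresh randomness, and set $x_j=\E[x_{j+1}\mid U_j]$.

By the Markov property, the law of $x_{j+1}$ given $U_0,\dots,U_j$ is its law given $U_j$. So $(x_j)$ is a martingale whose increments satisfy (i). By (ii), and since $k_j\ge p$, the variables $W_j=|x_j|^2/k_j^{1/m}$ satisfy
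\begin{equation}\label{eq:W}
\E e^{pW_j/2}\le2e^{18p}.
\end{equation}
This also holds for $j=J$, as $W_J\le1$.

Take an independent copy of the whole construction, and write
\[
M=\ip x{x'}-\ip{x_0}{x_0'}=\sum_{j<J}\Big(\ip{x_{j+1}-x_j}{x_j'}+\ip{x_{j+1}}{x'_{j+1}-x_j'}\Big).
\]
Reveal the labels in the order $U_0,U_0',U_1,U_1',\dots$. By (i), $\E e^{\lambda M-\lambda^2V/4}\le1$ for all real $\lambda$, where
\[
V=\sum_{j<J}\sigma_j\big(|x_j'|^2+|x_{j+1}|^2\big)\le\sum_{j<J}k_j^{2/m-1}\big(W_j'+2W_{j+1}\big).
\]
Cauchy--Schwarz gives $\E e^{\lambda M}\le(\E e^{\lambda^2V})^{1/2}$.

Let $A=\sum_{j\le J}k_j^{2/m-1}$ and $\lambda^2=p/(6A)$. By convexity and \eqref{eq:W}, $\E e^{\lambda^2V}\le2e^{18p}$. Hence $\E e^{\pm\lambda M}\le e^{Cp}$, and $\|M\|_p\lesssim\sqrt{pA}$. Also $\|\ip{x_0}{x_0'}\|_p\lesssim p^{1/m}$ by \eqref{eq:W}.

Finally, $A=J+1\lesssim\log(eR)$ if $m=2$, while $A\lesssim p^{2/m-1}$ if $m\ge3$.
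\end{proof}

\begin{theorem}\label{thm:tensor}
Let $\mu$ be the law of $t^{\otimes m}$ for a random unit vector $t$. Then $\kappa_\mu\lesssim\omega_\mu\log(e/\kappa_\mu)$ if $m=2$, and $\kappa_\mu\le C^m\omega_\mu$ if $m\ge3$.
\end{theorem}

\begin{proof}
Testing $\mu$ against $v^{\otimes m}$ gives $\|\ip tv\|_q\le\|\ip tv\|_{qm}\le(q\omega_\mu)^{1/(2m)}$. So $x=\omega_\mu^{-1/(2m)}t$ satisfies \eqref{eq:light}, with $R=1/\omega_\mu$. Now apply Proposition~\ref{prop:light} to
\[
\|\ip t{t'}^m\|_p=\omega_\mu\|\ip x{x'}\|_{pm}^m .
\]
For $m=2$, use also $\log(e/\omega_\mu)\le2\log(e/\kappa_\mu)$, which follows from \eqref{eq:easy}.
\end{proof}

With Corollary~\ref{cor:transfer}, this completes the upper bounds in Theorem~\ref{thm:main}.

\subsection{An adversary for spiked matrices}\label{sec:adversary}
For $m=2$, each stage in the preceding proof contributes equally. The next example realizes this. Its spikes have entries of size about $i^{-1/4}$, and the adversary builds one of them coordinate by coordinate, leaving the law of the off-diagonal entries unchanged.

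\begin{theorem}\label{thm:adversary}
There are finite sets $T=T_0^{\otimes2}$ with arbitrarily large $r(T)$ such that
\[
\radv(T)\gtrsim r(T)\sqrt{\log r(T)}.
\]
\end{theorem}

\begin{proof}
Let $a_1=1$, $A_j=a_1^2+\dots+a_j^2$ and $a_{j+1}=A_j^{-1/2}$. From $A_{j+1}^2=A_j^2+2+A_j^{-2}$ we get $2j-1\le A_j^2\le3j$. Fix a large integer $d$ and put $R=A_d\asymp\sqrt d$. Then
\begin{equation}\label{eq:aj}
a_j^2\ge(3j)^{-1/2},\qquad \sum_{j\le d}a_j^4\le2+\log d .
\end{equation}
Take $B=1000d$ disjoint blocks of $30d$ coordinates each. Call $x$ admissible if it is supported in one block, its nonzero entries are $\pm a_1,\dots,\pm a_d$ in this order, and the $j$-th of them is among the first $30j$ positions of the block. Let $T_0$ consist of the vectors $x/\sqrt R$ with $x$ admissible. Thus $RT$ consists of the matrices $x\otimes x$.

\textbf{Fixed shifts.} Let $Q_b$ be the diagonal matrix with entries $i^{-1/2}$, $i\le30d$, on block $b$, and zero elsewhere. By \eqref{eq:aj}, an admissible $x$ in block $b$ has $\ip x{Q_bx}\ge\frac1{10}\log d$.

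Let $p=\lceil\log d\rceil$, and let $\psi_b$ be the full symmetrization of $Q_b^{\otimes p}$. Wick's formula reads $\E(Q_b^{1/2}g)^{\otimes2p}=(2p-1)!!\,\psi_b$. Pairing it with $Q_b^{\otimes p}$ gives
\[
|\psi_b|^2=\frac{\E|Q_bg|^{2p}}{(2p-1)!!}\le\frac{\big(C(|Q_b|^2+p)\big)^p}{p!}\le C^p,
\]
where we used $\|Q_b\|_{\rm op}=1$ and $|Q_b|^2\lesssim p$. Since $B\le C^p$, the tensor $\psi=\sum_b\psi_b$ also has $|\psi|\le C^p$.

For any random admissible $x$, \eqref{eq:tensor} now yields
\[
(cp)^p\le\E\ip\psi{x^{\otimes2p}}\le C^p\,\|\ip x{x'}\|_{2p}^p .
\]
Thus $\|\ip x{x'}^2\|_p\gtrsim p^2$, and $\kappa(T)\gtrsim p/R^2$. By \eqref{eq:rkappa},
\begin{equation}\label{eq:fixed}
r(T)\lesssim R/\sqrt{\log R}.
\end{equation}

\textbf{Adversarial shifts.} Given the noise matrix $X$, the adversary picks a uniformly random block, works inside it, and sets $x_1=1$. For $i=2,3,\dots$, let $x_{<i}$ be the vector built so far and put
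\[
z_i=\frac{e_i\otimes x_{<i}+x_{<i}\otimes e_i}{|x_{<i}|},\qquad |z_i|^2=2 .
\]
The adversary draws a fair sign $\epsilon_i$ and accepts it with probability $\min(1,e^{-\epsilon_i\ip X{z_i}-1})$. If it is accepted then $x_i=\epsilon_i/|x_{<i}|$, and otherwise $x_i=0$. The process stops after $d$ nonzero entries or at the end of the block. The output is $Y=X+x\otimes x$.

The nonzero entries of $x$ are $\pm a_1,\pm a_2,\dots$. Given the past, $\ip X{z_i}$ is $\mathcal N(0,2)$. So each sign is accepted with conditional probability $2\gamma_1((-\infty,-2^{-1/2}])>1/3$, and the gaps between nonzero entries are independent geometric variables with mean less than $3$. By the maximal inequality for averages of i.i.d.\ variables, all running averages of the gaps are at most $30$ with probability at least $0.9$. In that case $x$ is admissible.

Consider the entries of $X$ at the positions $(i,l)$ and $(l,i)$ with $l<i$. They are independent of the earlier steps. In $Y$ they are shifted by $\epsilon_iz_i$ if the sign is accepted, and are unchanged otherwise. This is a Metropolis step for the standard Gaussian law, so it preserves that law. By induction, the off-diagonal entries of $Y$ are independent standard Gaussians.

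The diagonal of $X$ is independent of $x$ and of these entries. It is shifted by a vector of squared norm at most $2+\log d$, by \eqref{eq:aj}. By convexity, the density $\Lambda_b$ of $Y$ given the block $b$, relative to the law of $X$, satisfies $\E\Lambda_b(X)^2\le e^2d$.

The variables $\Lambda_b(X)$ are independent with mean one, so their average has variance at most $e^2d/B<0.01$. Hence the laws of $X$ and $Y$ are within $0.05$ in total variation. For any Borel set $A$ with $\PP(X\in A)\ge0.9$,
\[
\PP(X\in A-RT)\ge\PP(Y\in A,\ x\text{ admissible})\ge0.9-0.05-0.1>0.1 .
\]
Therefore $\radv(T)\ge R$. Together with \eqref{eq:fixed}, this proves the inequality. By \eqref{eq:chain} and Corollary~\ref{cor:transfer}, $r(T)\gtrsim\sqrt R\to\infty$.
\end{proof}

The proof of Theorem~\ref{thm:main} is complete.

\begin{remark}[Open problems]
Proposition~\ref{prop:tree} and Theorem~\ref{thm:adversary} each lose $\sqrt{\log r}$, for different reasons. We do not know whether the two losses can occur together, or whether $\fw(T)\lesssim r(T)\sqrt{\log r(T)}$ for all acute sets. Also, Proposition~\ref{prop:tree} bounds only the focused width from below. It is possible that $\radv(T)\asymp r(T)$ for every $T\subset\R^n_+$.
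\end{remark}

\section{Declaration of AI Use}
This note, including its proofs, was produced by an AI system.

\end{document}
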